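# One-Spike Stability in Heat Source Identification Based on Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The recovery of a single positive heat source on the real line from noisy point values of the temperature at time $T$ is considered. Li, Osher and Tsai proved that $L_1$ minimization is stable for this problem when the source lies between two samples less than $\sqrt{2T}$ apart. A short proof of their theorem is given. The temperature divided by the heat kernel is convex, so it lies below its chord, and the theorem follows from $\cosh t\le e^{t^2/2}$. The constants are explicit, and each of the two samples only has to be closer than $\sqrt{2T}$ to the source. The argument extends to $\mathbb R^n$ when the source lies in the convex hull of such samples.

## 1 Introduction

Locating a source of heat or of a pollutant from a few later readings is a basic inverse problem. Diffusion makes different initial states look alike, so some prior information is needed. Li, Osher and Tsai [1] assumed that the initial state is sparse and proposed to recover it by $L_1$ minimization. Their main theorem concerns one spike. It says that a nonnegative measure which fits the data, and has no more mass than the spike, must concentrate near the spike.

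Their proof constructs a combination $W$ of two shifted Gaussians with a critical point at the source, now usually called a dual certificate. It studies the first two derivatives of $W$, uses Taylor's formula on a middle interval, and estimates each tail separately. It then carries the three regions through the final sum. This note addresses two questions:

- Can the theorem be proved without constructing and analyzing $W$?
- Which conditions on the samples does the proof really use?

In related work, Gilbert and McMillan [2] generalized the proof in [1] to several separated sources. Bernstein and Fernandez-Granda [3] treated separated signed spikes by an interpolation certificate, with computer-assisted estimates. Eftekhari et al. [4] used Chebyshev systems and more samples to dispense with the bound on the mass. Flinth and Hashemi [5] obtained approximate localization from a grid of samples in the plane. These papers treat several sources, and we treat only one.

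Both of our ingredients are classical. A positive solution of the heat equation divided by the heat kernel is convex, and even log-convex; see Helmensdorfer and Topping [6]. Bounding an exponential by its chord, and then bounding $\cosh$ by a Gaussian factor, is the device behind the inequalities of Hoeffding [7] and Azuma [8]. We have not seen these ideas applied to the theorem of [1].

In section 2, we fix the setting. In section 3, we state the theorem and derive the Wasserstein estimate from it. In section 4, we discuss other settings, and section 5 concludes. The appendix contains the proof, which uses no outside result.

The contributions of this note are:

- A proof of the one-spike theorem of [1], for the Gaussian kernel, by one chain of inequalities
- Explicit constants under a weaker condition on the samples
- The corresponding estimates for signed minimizers, and for one source in $\mathbb R^n$

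## 2 Source Problem

### 2.1 1D Heat Equation

Fix $T>0$. For a finite measure $v$ on $\mathbb R$, the temperature at time $T$ is

$$
(Av)(s)=\int g(s-y)\,dv(y),\qquad g(x)=\frac{e^{-x^2/4T}}{\sqrt{4\pi T}}.
$$

This is the kernel for which the theorem is proved in [1, Appendix A]. The periodic kernel, which appears elsewhere in [1], is discussed in section 4.3. We write $\|v\|_1$ for the total variation of $v$, so that $\|\sum_j\beta_j\delta_{y_j}\|_1=\sum_j|\beta_j|$ for distinct points $y_j$. The true source is $u=\alpha\delta_{x_1}$ with $\alpha>0$.

### 2.2 Sampling Locations

We assume that two of the samples satisfy

$$
s_1<x_1<s_2,\qquad d:=\max(x_1-s_1,\;s_2-x_1)<\sqrt{2T}. \tag{1}
$$

The hypothesis of [1], namely $s_1<x_1<s_2$ and $s_2-s_1<\sqrt{2T}$, implies (1). Put

$$
S=[s_2-\sqrt{2T},\;s_1+\sqrt{2T}],\qquad \rho=\sqrt{2T}-d,\qquad \kappa=\frac{2T-d^2}{8T^2}.
$$

Then $0<\rho\le\sqrt{2T}$, $0<\kappa\le 1/(4T)$, and

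$$
\{y:|y-x_1|\le\rho\}\subseteq S\subseteq\{y:|y-x_1|\le\sqrt{2T}\}. \tag{2}
$$

## 3 Inequality

The following statement contains the main theorem of [1], which is Theorem 2 there and is restated as Theorem 4. That theorem is the case where $v=\sum_j\beta_j\delta_{y_j}$ with $\beta_j>0$, $s_2-s_1<\sqrt{2T}$, and $|Av-Au|\le\epsilon$ at every sample.

**Theorem 1.** *Assume (1), and let $\epsilon\ge0$. Let $v$ be a nonnegative measure with $\|v\|_1\le\alpha$ and*

$$
(Av)(s_i)\ge (Au)(s_i)-\epsilon,\qquad i=1,2. \tag{3}
$$

*Then*

$$
1\ge\frac{v(S)}{\alpha}\ge 1-C'\epsilon, \tag{4}
$$

$$
\frac1\alpha\int_S|y-x_1|^2\,dv(y)\le C''\epsilon, \tag{5}
$$

*where $C''=2/(\alpha\kappa g(d))$ and $C'=C''/\rho^2$.*

The proof is in the appendix. As in [1, Theorem 3], the stability of $L_1$ minimization follows. Since (3) is one-sided, the minimizer need not be assumed nonnegative.

For a signed measure $v$, let $v^+$ and $v^-$ be its positive and negative parts, and let $|v|=v^++v^-$. A subscript $S$ denotes restriction to $S$. For nonnegative measures $\mu,\nu$ of equal mass, $\|\mu-\nu\|_W$ is the Wasserstein distance with cost $|x-y|$.

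**Theorem 2.** *Let $s_1,\dots,s_J$ be samples, the first two of which satisfy (1), and let $|f_j-(Au)(s_j)|\le\epsilon$ for all $j$. Suppose that $v$ minimizes $\|v\|_1$ subject to $\max_j|(Av)(s_j)-f_j|\le\epsilon$, over any class of finite signed measures that contains $u$. Then*

$$
0\le\|u\|_1-\|v\|_1\le 2\alpha C'\epsilon,\qquad \|v^-\|_1\le2\alpha C'\epsilon, \tag{6}
$$

$$
\Big\|\tfrac{\|v_S\|_1}{\alpha}\,u-|v|_S\Big\|_W\le\alpha\sqrt{2C''\epsilon}. \tag{7}
$$

For $v\ge0$ we have $|v|_S=v_S$, and these are the estimates of [1].

*Proof.* Since $u$ is feasible, $\|v\|_1\le\alpha$. Also $A|v|\ge Av^+\ge Av\ge Au-2\epsilon$ at the samples. So Theorem 1 applies to $v^+$ and to $|v|$, with $2\epsilon$ in place of $\epsilon$.

Both $\alpha-\|v\|_1$ and $\|v^-\|_1$ are at most $\alpha-v^+(S)$, so (4) gives (6). The left side of (7) equals $\int_S|y-x_1|\,d|v|$, since all the mass must move to $x_1$. By Cauchy–Schwarz and (5), this is at most $(\alpha\cdot2\alpha C''\epsilon)^{1/2}$. □

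## 4 Other Settings

### 4.1 Higher Dimensions

In $\mathbb R^n$ the kernel is $g(x)=(4\pi T)^{-n/2}e^{-|x|^2/4T}$, and we write $g(d)$ for its value at $|x|=d$.

**Theorem 3.** *In $\mathbb R^n$, replace (1) by the assumption that $x_1$ lies in the convex hull of samples $s_1,\dots,s_m$ with $|s_i-x_1|\le d$, where $0<d<\sqrt{2T}$. Require (3) for $i=1,\dots,m$. Then Theorems 1 and 2 hold with the same $\kappa$, with $\rho=\sqrt{2T}$, and with $S$ the closed ball of radius $\rho$ about $x_1$.*

The one step that changes is given at the end of the appendix.

### 4.2 Distant Samples

The number $\sqrt{2T}$ in (1) cannot be increased. Let $x_1=0$, and let the only samples be $\pm d$ with $d>\sqrt{2T}$. For small $h>0$,

$$
c:=e^{-h^2/4T}\cosh\frac{dh}{2T}=1+\frac{d^2-2T}{8T^2}h^2+O(h^4)>1.
$$

The measure $\frac{\alpha}{2c}(\delta_{-h}+\delta_h)$ has exactly the same data as $u$ and has smaller norm. Thus $L_1$ minimization fails even without noise. A similar example, with the two spikes placed at the samples, appears in [3, Section 2.1.2].

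### 4.3 Periodic Boundaries

We make no stability claim for the kernel $\sum_{k\in\mathbb Z}g(x+k)$. For that kernel, the theorem of [1] would be false without a further restriction. Take $T>1/8$, $s_1=1/4$, $s_2=3/4$ and $x_1=3/8$, so that $s_2-s_1<\sqrt{2T}$. On the circle, the points $1/8$ and $3/8$ are at the same distance from each sample. So $v=\alpha\delta_{1/8}$ has the same data as $u$, whereas (4) and (5) with $\epsilon=0$ would force $v=u$.

## 5 Conclusion

For one positive source and the Gaussian kernel, stability follows from the convexity of $Av/g$. The samples enter only through their distance from the source and the fact that they surround it. Whether an equally short argument exists for several sources is left open.

## A Inequality

We translate so that $x_1=0$. We use two elementary inequalities:

- $\cosh t\le e^{t^2/2}$ for real $t$, since $(2k)!\ge2^kk!$ in the power series.
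- $e^{-z}\le1-z/2$ for $0\le z\le1$, since $e^{-z}$ is convex and $e^{-1}<1/2$.

**Lemma 1.** *If (1) holds and $v$ is a finite nonnegative measure satisfying (3), then*

$$
\alpha-\frac{\epsilon}{g(d)}\le\int e^{-\kappa y^2}\,dv(y). \tag{8}
$$

*Proof.* The function

$$
R(s)=\frac{(Av)(s)}{g(s)}=\int e^{-y^2/4T}\,e^{sy/2T}\,dv(y)
$$

is convex, being a positive mixture of exponentials in $s$. So on $[-d,d]$ it lies below its chord $\ell$, the affine function that agrees with $R$ at $\pm d$. Since $s_1<0<s_2$, one of the two samples satisfies $\ell(s_i)\le\ell(0)$. For this sample, (3) and $g(s_i)\ge g(d)$ give the first inequality in

$$
\alpha-\frac{\epsilon}{g(d)}\le R(s_i)\le\ell(s_i)\le\ell(0)=\int e^{-y^2/4T}\cosh\frac{dy}{2T}\,dv(y)\le\int e^{-\kappa y^2}\,dv(y). \tag{9}
$$

The equality is $\ell(0)=\frac12\big(R(-d)+R(d)\big)$, and the last step is $\cosh t\le e^{t^2/2}$. □

*Proof of Theorem 1.* By (2) and $\kappa\le1/(4T)$, the integrand in (8) is at most $1-\kappa y^2/2$ on $S$. Outside $S$ it is at most $e^{-\kappa\rho^2}\le1-\kappa\rho^2/2$, and the mass there is at most $\alpha-v(S)$. So (8) gives

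$$
\alpha-\frac{\epsilon}{g(d)}\le v(S)-\frac\kappa2\int_Sy^2\,dv+\Big(1-\frac{\kappa\rho^2}{2}\Big)\big(\alpha-v(S)\big),
$$

that is,

$$
\rho^2\big(\alpha-v(S)\big)+\int_Sy^2\,dv\le\frac{2\epsilon}{\kappa g(d)}=\alpha C''\epsilon.
$$

Both terms on the left are nonnegative, so (4) and (5) follow. □

To compare with [1], note that the average of $R(s_1)$ and $R(s_2)$ with weights proportional to $s_2$ and $-s_1$ is a constant multiple of $\int W\,dv$. The same dual information is therefore present in both proofs. Here the single global bound (9) replaces the derivatives of $W$, its Taylor expansion and its two tail estimates.

*Proof of Theorem 3.* Define $R=Av/g$ as before. For $|s|\le d$ and $y\ne0$, the chord of the exponential over $[-d|y|/2T,\;d|y|/2T]$ gives

$$
e^{s\cdot y/2T}\le\cosh\frac{d|y|}{2T}+\frac{s\cdot y}{d|y|}\,\sinh\frac{d|y|}{2T}.
$$

At $y=0$ this holds with the last term read as zero. Multiply by $e^{-|y|^2/4T}$ and integrate against $v$. All the integrands are bounded, and we obtain $R(s)\le\ell(s)$ for $|s|\le d$, where $\ell$ is affine and

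$$
\ell(0)=\int e^{-|y|^2/4T}\cosh\frac{d|y|}{2T}\,dv(y).
$$

Since $0$ is in the convex hull of the samples, one of them satisfies $\ell(s_i)\le\ell(0)$. So (9) holds with $|y|$ in place of $y$. The inclusions (2) also hold, and the proofs of Theorems 1 and 2 apply unchanged. □
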